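# The Number of Faults a System Can Withstand with $b$ Bits of Diagnosis per Fault

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A system runs on $n$ processors out of a pool of $N$ and crashes when more than $f$ of the $n$ are faulty. An adversary causes permanent faults one at a time. Goemans, Lynch and Saias showed that a deterministic scheduler that learns nothing about their locations lasts for about $(f/n)N$ faults, and they raised the question of partial information. We let a monitor send the scheduler $b$ bits per fault. When $f\to\infty$, $N/n\to\infty$ and $\log\log n=o(f)$, the optimum survival time is $(1+o(1))\beta N$, where $\beta$ is the largest number in $[f/n,1]$ whose relative entropy from $f/n$ is at most $b\beta$ bits. A deterministic protocol attains this value, and a single on-line adversary holds every randomized protocol to it. For bounded $b$ and $\log n=o(f)$, we also show that a deterministic protocol gains nothing asymptotically from its reports if the monitor has only $o(f)$ bits of memory.

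## 1 Introduction

A system with spare parts wastes them when it cannot locate its faults, because it discards healthy components together with broken ones. Diagnosis reduces the waste but has its own cost. A designer therefore wants to know how much lifetime a given amount of diagnosis can buy.

Goemans, Lynch and Saias [3] introduced a setting in which this question needs no stochastic assumptions on the faults, and solved the case of no diagnosis. Their optimum schedule uses disjoint batches of $n$ processors for $f$ faults each. Its lifetime is roughly $\alpha N$, where $\alpha=f/n$. Their paper closes by proposing the study of schedulers with partial information about the faults. We take up that problem under the following assumptions.

**Redundancy and time:** As in [3], $n$ of the $N$ processors are active, at most $f$ active processors may be faulty, and time is counted in faults.

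**Diagnosis:** The scheduler receives $b$ bits per fault. We place no restriction on how these bits are produced, so our upper bounds cover every diagnostic mechanism of that rate.

**Randomness:** Except in Section 6, protocols may use secret coins, and the adversary acts on-line.

**Computation:** Computation is free. The memory of the monitor is limited only in Section 6.

Our main result, Theorem 3.1, determines the lifetime to first order when $f$ and $N/n$ are large and $\log\log n=o(f)$. It is $\beta N$, where

$$\beta\log\frac{\beta}{\alpha}+(1-\beta)\log\frac{1-\beta}{1-\alpha}=b\beta,\qquad \beta\ge\alpha,$$

and $\beta=1$ once $b\ge\log(1/\alpha)$. (Throughout, $\log$ has base 2.) For example, take $\alpha=1/3$. The lifetime is about $0.33N$ with no reports, about $0.86N$ with one bit per fault, and nearly $N$ with $\log 3$ bits per fault. Naming each faulty processor would take $\log n$ bits.

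Section 5 shows that, for large $f$, the same formula gives the rate of repairs needed to run forever and the probability that a scheduler without reports outlives the bound of [3]. It also determines the lifetime within a constant factor for all $f$, $n$, $b$ and $N\ge2n$, using only pooled tests.

Section 6 shows that the gain requires a monitor that remembers many faults. Suppose that the monitor of a deterministic protocol has $M$ bits of memory, with $\log n\ll M\ll f$. Then $o(\log(f/M))$ bits per fault give no first-order gain, whereas any fixed positive multiple of $\log(f/M)$ does give one. In the example above, such a monitor sending one bit per fault leaves the lifetime at about $0.33N$.

The closest earlier work is [3] and the thesis of Saias [13], which, as we recall it, treats randomized schedules without reports for $f=1$. Hoffmann and Caramanis [5] bound the budget needed to cure a stochastic epidemic under noisy observations. Dynamic group testing [14] and rate-distortion bounds for group testing [9] also concern random infections. Theorem 3.1 is in the spirit of the data-rate theorems of linear control [15]. We know of no earlier determination of the trade-off between diagnosis and lifetime for adversarial faults. Borrowed techniques are credited where they are used.

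## 2 The Model

Fix integers $1\le f<n\le N$, a pool $\mathcal N$ of $N$ processors, and a real number $b\ge0$. Put $\alpha=f/n$. Period $t=1,2,\dots$ consists of three moves.

1. The *scheduler* selects a set $S_t\subseteq\mathcal N$ of size $n$.
2. The *adversary* hits a processor $s_t\in S_t$, which is faulty from then on.
3. The *monitor* sends the scheduler a report $y_t$ of $\lfloor bt\rfloor-\lfloor b(t-1)\rfloor$ bits.

Any $k$ consecutive periods carry at least $\lfloor bk\rfloor$ and at most $bk+1$ bits. As in the formal model of [3], a processor may be hit more than once. A processor that has not been hit is *healthy*. The *survival time* $T$ is the largest $t\le N$ such that $|\{s_1,\dots,s_u\}\cap S_u|\le f$ for all $u\le t$.

In a *deterministic protocol*, $S_t$ is a function of $t,y_1,\dots,y_{t-1}$, and $y_t$ is a function of $s_1,\dots,s_t$. Let $T_{\rm det}(b)$ be the largest survival time that such a protocol guarantees against all sequences of hits.

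A *randomized protocol* is a probability distribution on deterministic protocols. An *on-line adversary* chooses $s_t$ using only $S_1,\dots,S_t$ and its own coins. Let $T_{\rm rand}(b)$ be the largest expected survival time that a randomized protocol guarantees against all on-line adversaries. Clearly $T_{\rm det}(b)\le T_{\rm rand}(b)$.

In describing protocols, we picture the active processors as occupying $n$ *seats*. To *renew* a seat is to place an unused processor in it. The *batch schedule* renews all seats every $f$ periods and survives for $f\lfloor N/n\rfloor\ge\alpha(N-n)$ periods.

We use one observation from [3] repeatedly. If $S_t$ contains $f$ faulty processors before the hit of period $t$, the adversary can crash the system in that period. It hits a healthy member of $S_t$, and if there is none, all $n>f$ members are already faulty.

## 3 The Result

For $0<a<1$ and $0<x\le1$, define

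$$D(x\|a)=x\ln\frac xa+(1-x)\ln\frac{1-x}{1-a},\qquad \varphi(x,a)=\frac{D(x\|a)}{x},$$

$$\beta(a,b)=\max\{x\in[a,1]:\ \varphi(x,a)\le b\ln2\}.$$

We write $\beta$ for $\beta(\alpha,b)$.

**Theorem 3.1** *Suppose that $f\ge2$, $0<\varepsilon\le1/2$ and*

$$\varepsilon^4f\ \ge\ 64\ln(f^2\ln n). \tag{1}$$

*Then, for all $N\ge n$ and $b\ge0$,*

$$(1-2\varepsilon)\,\beta\,(N-n)\ \le\ T_{\rm det}(b)\ \le\ T_{\rm rand}(b)\ \le\ (1+5\varepsilon)\,\beta N .$$

*In particular, if $f\to\infty$, $N/n\to\infty$ and $\log\log n=o(f)$, both optima equal $(1+o(1))\beta N$, uniformly in $b$.*

Note that (1) implies $\varepsilon^4f\ge64$. The lower bound is Lemma 3.4 and the upper bound is Lemma 4.4. Both need the following facts about $\varphi$.

**Lemma 3.2** *Let $0<a<1$ and $0<\varepsilon<1$.*

*(a) The function $\varphi(\cdot,a)$ increases on $[a,1]$. If $x\le1$ and $(1-\varepsilon)x\ge a$, then $\varphi(x,a)\ge\varphi((1-\varepsilon)x,a)+\varepsilon^2/2$.*

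*(b) If $0<\gamma\le1$, then $\varphi(\gamma x,\gamma a)\le\varphi(x,a)$. Consequently $\beta(\gamma a,b)\ge\gamma\beta(a,b)$.*

*Proof:* For $a\le u<1$,

$$\frac{\partial}{\partial u}\varphi(u,a)=\frac1{u^2}\ln\frac{1-a}{1-u}\ \ge\ \frac{u-a}{u^2}.$$

On $[(1-\varepsilon)x,x]$ this is at least $(u-(1-\varepsilon)x)/x^2$, whose integral is $\varepsilon^2/2$. This proves (a).

For (b), mix both Bernoulli distributions with the point mass at $0$. Joint convexity of relative entropy [1] gives $D(\gamma x\|\gamma a)\le\gamma D(x\|a)$. Taking $x=\beta(a,b)$ gives the last assertion. ∎

Our monitor reports a set of seats in which faults are unusually frequent. It chooses the set from a fixed list, obtained by the standard random covering argument (see [2]).

**Lemma 3.3** *Let $1\le k<g<n$ and $m\ge k$ be integers. There is a family $\mathcal C$ of sets of at most $m$ seats such that every set of $g$ seats meets some member of $\mathcal C$ in at least $k$ seats, and*

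$$\ln|\mathcal C|\ \le\ k\,\varphi\!\left(\frac km,\frac gn\right)+\frac{k^2}{g-k}+\ln(8kg\ln n).$$

*Proof:* Form a random set by drawing $m$ seats uniformly and independently. Fix a set $G$ of $g$ seats and put $a=g/n$. Let $\pi$ be the probability that exactly $k$ draws fall in $G$ and that these draws are distinct. Then

$$\pi\ \ge\ \Big(1-\frac kg\Big)^k\binom mk a^k(1-a)^{m-k}
=\Big(1-\frac kg\Big)^k e^{-k\varphi(k/m,\,a)}\,\Pr[\mathrm{Bin}(m,k/m)=k].$$

The first factor is at least $e^{-k^2/(g-k)}$. The last is at least $1/(4k)$, because $k$ is a mode of this binomial distribution and, by Markov's inequality, the values $0,\dots,2k-1$ have total probability at least $1/2$.

Take $\lceil g\ln n/\pi\rceil\le2g\ln n/\pi$ independent random sets. The expected number of sets $G$ that meet none of them in $k$ or more seats is at most $\binom ng n^{-g}<1$. ∎

**Lemma 3.4** *Under the hypotheses of Theorem 3.1, $T_{\rm det}(b)\ge(1-2\varepsilon)\beta(N-n)$.*

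*Proof:* Set

$$k=\lfloor\varepsilon^2f/8\rfloor,\qquad g=f-k,\qquad \gamma=g/f,\qquad m=\left\lceil\frac{k}{\gamma(1-\varepsilon)\beta}\right\rceil .$$

By (1), $\varepsilon^2f/16\le k\le f/32$, and both $k/f$ and $1/(k+1)$ are at most $\varepsilon^2/8$. Hence

$$\frac km\ \ge\ \frac k{k+1}\,\gamma(1-\varepsilon)\beta\ \ge\ (1-2\varepsilon)\beta .$$

It therefore suffices to survive for $(k/m)(N-n)$ periods. If $k/m\le\alpha$, the batch schedule does so.

Otherwise $\gamma\alpha<k/m\le\gamma(1-\varepsilon)\beta$, and Lemma 3.2 gives

$$\varphi(k/m,\gamma\alpha)\le\varphi(\gamma(1-\varepsilon)\beta,\gamma\alpha)\le\varphi((1-\varepsilon)\beta,\alpha)\le b\ln2-\varepsilon^2/2 .$$

We also have $k^2/(g-k)\le2k^2/f\le k\varepsilon^2/4$ and

$$\ln(16kg\ln n)\le\ln(f^2\ln n)\le\varepsilon^4f/64\le k\varepsilon^2/4 .$$

Since $\gamma\alpha=g/n$, the family of Lemma 3.3 satisfies $2|\mathcal C|\le2^{bk}$. One of its members can thus be named in any $k$ consecutive periods.

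Divide time into epochs of $k$ periods. We maintain the invariant that at most $g$ seats are faulty when an epoch begins. The monitor takes a set $G$ of $g$ seats containing the faulty ones, finds $C\in\mathcal C$ with $|C\cap G|\ge k$, and transmits the name of $C$ during the epoch. When the epoch ends, the scheduler renews $C$.

At most $g+k=f$ seats are faulty during the epoch. After the renewal, every faulty seat lies in $G\setminus C$ or was hit during the epoch. There are at most $(g-k)+k$ such seats, which restores the invariant. The pool suffices for $\lfloor(N-n)/m\rfloor+1$ epochs. ∎

## 4 The Upper Bound

The adversary will keep a secret random set $R$ and confine its hits to $R$. A long survival time then forces $R$ to be large, which is unlikely. The difficulty is that the reports may lead the scheduler to an active set containing few members of $R$. The adversary must then enlarge $R$ while keeping control of its distribution.

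A secret random preference among processors is reminiscent of the Ranking algorithm [8]. The enlargement below is a monotone relative of the resampling steps in algorithmic versions of the local lemma [11, 4].

**Definition 4.1** Let $0<p<1$, and let $Y\subseteq\mathcal N$ have at least $f$ elements.

- $\mu_p$ is the distribution of a random subset of $\mathcal N$ that contains each processor independently with probability $p$.
- A set $R$ is *rich on* $Y$ if $|R\cap Y|\ge f$, and *poor on* $Y$ otherwise. We put $\theta_Y=\Pr[\mathrm{Bin}(|Y|,p)\ge f]$.
- To *refill $R$ on $Y$*, do nothing if $R$ is rich on $Y$. Otherwise draw $\ell$ from $\mathrm{Bin}(|Y|,p)$ conditioned to be at least $f$, and add uniformly random elements of $Y\setminus R$ to $R$ until $|R\cap Y|=\ell$.

**Lemma 4.2** *Fix sets $Y_1,\dots,Y_j$ of size at least $f$. Let $R_0$ have distribution $\mu_p$, and obtain $R_i$ by refilling $R_{i-1}$ on $Y_i$ with fresh coins. Then, for every set $X$,*

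$$\Pr[R_j=X]\le\mu_p(X)\prod_{i=1}^j\frac1{\theta_{Y_i}}, \tag{2}$$

$$\Pr[R_j=X\text{ and every }R_{i-1}\text{ is poor on }Y_i]\le\mu_p(X)\prod_{i=1}^j\frac{1-\theta_{Y_i}}{\theta_{Y_i}}. \tag{3}$$

*Proof:* Let $P_Y(R,X)$ be the probability that refilling $R$ on $Y$ produces $X$. Draw $R$ from $\mu_p$ conditioned to be poor on $Y$, and refill it.

The part of the result outside $Y$ has the product distribution and is independent of the part inside $Y$. The distribution of the part inside $Y$ is invariant under permutations of $Y$, and its size is a binomial variable conditioned to be at least $f$. So the result has distribution $\mu_p$ conditioned to be rich on $Y$. That is,

$$\sum_{R\text{ poor}}\mu_p(R)P_Y(R,X)=\frac{1-\theta_Y}{\theta_Y}\,\mu_p(X)\,\mathbf 1[X\text{ rich}].$$

The rich sets $R$ contribute a further $\mu_p(X)\mathbf 1[X\text{ rich}]$, so $\sum_R\mu_p(R)P_Y(R,X)\le\mu_p(X)/\theta_Y$. Since $P_Y$ is nonnegative, both assertions follow by induction on $j$. ∎

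We now define an on-line adversary $\mathcal A_p$. It starts with a set $R_0$ drawn from $\mu_p$. On seeing $S_t$, it obtains $R_t$ by refilling $R_{t-1}$ on $S_t$, and hits a healthy member of $R_t\cap S_t$. If there is none, then $S_t$ already contains $f$ faulty processors, and the adversary crashes the system. This adversary needs no knowledge of the protocol or of $b$.

**Lemma 4.3** *Let $\theta=\Pr[\mathrm{Bin}(n,p)\ge f]$. Every randomized protocol satisfies, against $\mathcal A_p$,*

$$\Pr[T\ge t]\ \le\ (2^b/\theta)^t\,\Pr[\mathrm{Bin}(N,p)\ge t].$$

*Proof:* By averaging, we may assume that the protocol is deterministic. If $T\ge t$, then $s_1,\dots,s_t$ are distinct members of $R_t$, so $|R_t|\ge t$.

Fix a string $y=(y_1,\dots,y_{t-1})$ of reports. It determines sets $S^y_1,\dots,S^y_t$. Run $\mathcal A_p$, with the same coins, against this fixed schedule, and call its final set $R^y_t$. Whenever the actual reports equal $y$, we have $R_t=R^y_t$. By (2),

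$$\Pr[T\ge t\text{ and the reports equal }y]\le\Pr[\,|R^y_t|\ge t\,]\le\theta^{-t}\Pr[\mathrm{Bin}(N,p)\ge t].$$

There are at most $2^{bt}$ strings $y$. ∎

We use the Chernoff bounds [7] in the following forms. In the second, $W$ is a binomial variable with mean $\nu\ge f$.

$$\Pr[\mathrm{Bin}(N,p)\ge t]\le e^{-t\varphi(t/N,\,p)}\quad(pN\le t\le N),\qquad \Pr[W\le f]\le e^{-(\nu-f)^2/(2\nu)}. \tag{4}$$

**Lemma 4.4** *Under the hypotheses of Theorem 3.1, there is an on-line adversary against which every randomized protocol satisfies*

$$\Pr[T\ge t]\le e^{-\varepsilon^2t/4}\qquad\text{for all integers }t\ge(1+4\varepsilon)\beta N .$$

*Consequently $T_{\rm rand}(b)\le(1+5\varepsilon)\beta N$.*

*Proof:* Let $p=(1+\varepsilon)\alpha$. If $p\ge1$, then $(1+4\varepsilon)\beta N>N$ and there is nothing to prove. Otherwise use $\mathcal A_p$. By (4) and (1),

$$1-\theta\le e^{-\varepsilon^2f/3}\le\frac{3}{\varepsilon^2f}\le\frac{\varepsilon^2}8,$$

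so $\ln(1/\theta)\le\varepsilon^2/4$.

We may assume that $x=t/N\le1$. By Lemma 3.2(b),

$$1>(1-\varepsilon)x\ge(1+\varepsilon)\beta\ge\beta(p,b).$$

Since $\beta(p,b)<1$, we have $\varphi(\beta(p,b),p)=b\ln2$. Lemma 3.2(a) then gives $\varphi(x,p)\ge b\ln2+\varepsilon^2/2$. Lemma 4.3 and (4) yield the tail bound.

Summing over $t$ gives $E[T]\le(1+4\varepsilon)\beta N+4/\varepsilon^2$. The last term is at most $\varepsilon\beta N$, because $\beta N\ge f\ge64/\varepsilon^4$. ∎

This completes the proof of Theorem 3.1.

## 5 Three Consequences

Suppose first that repairs are possible. There are just $n$ processors, and the game has no time limit. Between periods the scheduler may restore any processors to health, subject to a total of at most $rt$ repairs by the end of period $t$. The adversary sees the repairs. The critical value of $r$ is asymptotically $1/\beta$.

**Corollary 5.1** *Assume the hypotheses of Theorem 3.1. If $(1-2\varepsilon)\beta r\ge1$, some deterministic protocol runs forever. If $(1+4\varepsilon)\beta r<1$, one on-line adversary crashes every randomized protocol with probability 1.*

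*Proof:* Regard a repair as the renewal of a seat. In both cases of Lemma 3.4, the protocol makes at most $(m/k)t$ renewals by the end of period $t$. This gives the first assertion.

For the second, if $r<1$ it is enough to hit healthy processors. If $r\ge1$, then $p=(1+\varepsilon)\alpha<1$, and we use $\mathcal A_p$. It can decide whether a processor belongs to $R_0$ when that processor first appears, so it need not know the size of the pool. The first $t$ periods form a game with $N=n+\lceil rt\rceil\ge t$. For large $t$ we have $t\ge(1+4\varepsilon)\beta N$, so the probability of surviving them is at most $e^{-\varepsilon^2t/4}$. ∎

Next consider the on-line game proposed in [3], with no repairs and no reports. Let $P^*(t)$ be the largest probability of $T\ge t$ that a randomized scheduler can guarantee against all on-line adversaries.

**Corollary 5.2** *Fix $0<a<x<1$. If $n\to\infty$, $f/n\to a$ and $N/n\to\infty$, then*

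$$P^*(\lceil xN\rceil)=e^{-(1+o(1))\,N\,D(x\|a)} .$$

*Proof:* Let $t=\lceil xN\rceil$. For fixed $p\in(a,x)$ we have $\theta\to1$. Lemma 4.3 with $b=0$ and (4) give $P^*(t)\le e^{-ND(x\|p)+o(N)}$. Now let $p$ decrease to $a$.

Conversely, fix $b$ with $b\ln2>\varphi(x,a)$. By Theorem 3.1, for large $n$ some deterministic protocol of rate $b$ survives for $t$ periods. Run its scheduler on fresh random bits in place of reports. Whatever the on-line adversary does, with probability at least $2^{-bt}$ these are the bits that the monitor would have sent. Now let $b\ln2$ decrease to $\varphi(x,a)$. ∎

Finally, we remove hypothesis (1) at the price of a constant factor. A *pooled test* asks whether a set of active processors, chosen by the scheduler, contains a faulty one.

**Theorem 5.3** *For all $1\le f<n\le N$ and $b\ge0$,*

$$\frac{N-n}{32}\min(1,2^b\alpha)\ \le\ T_{\rm det}(b)\ \le\ T_{\rm rand}(b)\ \le\ 60\,N\min(1,2^b\alpha).$$

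*The lower bound is attained by a protocol whose reports are outcomes of pooled tests.*

*Proof:* The upper bound is trivial if $\alpha\ge1/2$. Otherwise use $\mathcal A_p$ with $p=2\alpha$. By (4), $\theta\ge1-e^{-f/4}\ge1/5$. Lemma 4.3 gives

$$\Pr[T\ge t]\le(5\cdot2^b)^t\binom Ntp^t\le(10e\,2^b\alpha N/t)^t .$$

This is at most $2^{-t}$ for $t\ge55\cdot2^b\alpha N$. Hence $E[T]\le55\cdot2^b\alpha N+1$. The claim follows from $\alpha N\ge1$ and $T\le N$.

For the lower bound, the batch schedule suffices if $b<2$. Otherwise we use binary splitting, in the manner of Hwang [6]. Put $w=\lceil f/2\rceil$ and $j=\lfloor b\rfloor-2$. Divide the seats into $w$ groups of $2^j$ cells, each cell having at most $d=\lceil n/(w2^j)\rceil$ seats. Epochs last $w$ periods. We maintain the invariant that an epoch starts with at most $w-1$ faulty seats, so there are never more than $2w-1\le f$.

In each epoch, go through the groups in order and test the union of the unmarked cells of the current group. After a negative test, move to the next group. After a positive one, find an unmarked cell containing a fault by $j$ halving tests, and mark it. (Faults that arrive during the search do not invalidate it.) Stop when $w$ cells are marked or the groups are exhausted. This takes at most $w+w(j+1)=w\lfloor b\rfloor$ tests. At the end of the epoch, renew the marked cells and erase the marks.

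If $w$ cells were marked, at least $w$ faults are removed. Otherwise every fault present at the first test is removed, and only the last $w-1$ hits can remain. In both cases the invariant is restored. Each epoch uses at most $wd$ new processors, so the system survives for at least $(N-n)/d$ periods. Finally, $1/d\ge\frac12\min(1,w2^j/n)\ge\min(1,2^b\alpha)/32$. ∎

## 6 Monitors with Little Memory

A deterministic protocol has *memory* $M$ if its monitor holds a state $\sigma_t\in\{0,1\}^M$, with $\sigma_0$ fixed, and computes $(y_t,\sigma_t)$ from

$$t,\quad y_1,\dots,y_{t-1},\quad \sigma_{t-1},\quad s_t .$$

Such a monitor sees the exact location of each hit when it occurs, and may consult all its earlier reports free of charge. Let $T_{\rm det}(b,M)$ be the optimum survival time of these protocols.

**Theorem 6.1** *Suppose that $N/n$, $f/M$ and $M/\log n$ tend to infinity, and that $b/\log(f/M)\to c\in[0,1)$. Then*

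$$(1-o(1))\,\frac{\alpha N}{1-c+c\alpha}\ \le\ T_{\rm det}(b,M)\ \le\ (1+o(1))\,\frac{\alpha N}{1-c}.$$

The two bounds agree when $c=0$ or $\alpha\to0$. Since $T_{\rm det}(b,M)$ is nondecreasing in $M$, it equals $(1+o(1))\alpha N$ whenever $b$ is bounded, $M+\log n=o(f)$ and $N/n\to\infty$.

The upper bound rests on the next lemma. Its adversary decides in advance what the monitor will say, and steers the hits so as to make the monitor say it. A density argument, of a kind familiar from communication complexity [12], shows that most of these hits can be taken from a secret random set. The occasions on which this fails have a short description, so they reveal little about the set.

**Lemma 6.2** *If $M\ge\log n$, $\lambda>b+2$ and $0<\varepsilon\le1/2$, then*

$$\Big(1-\frac{b+2}{\lambda}\Big)\,T_{\rm det}(b,M)\ \le\ \frac Nn\Big((1+10\varepsilon)f+\frac{30\cdot2^\lambda M}{\varepsilon^2}\Big).$$

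*Proof:* Fix a protocol with memory $M$ that survives for $\tau\le N$ periods against every sequence of hits. Put

$$\kappa=1-\frac{b+2}\lambda,\qquad K=\frac Nn,\qquad w=M+1,\qquad H=\frac{2^\lambda}\varepsilon\ge8,\qquad L=2MH,$$

and define $p$ by

$$(1-\varepsilon)np=\frac f{1-\varepsilon}+\frac{2L+2}\varepsilon .$$

We shall prove

$$\kappa\tau\le(1+\varepsilon)pN+5LK/\varepsilon. \tag{5}$$

This suffices, because $(1+\varepsilon)pN\le K\big((1+10\varepsilon)f+9L/\varepsilon\big)$ and $14L/\varepsilon=28\cdot2^\lambda M/\varepsilon^2$. Inequality (5) is trivial if $p\ge1$, so assume $p<1$.

Let $|Y|\ge(1-\varepsilon)n$; in particular $|Y|>f$. Markov's inequality, applied to $(1-\varepsilon)^{\mathrm{Bin}(|Y|,p)}$, gives $1-\theta_Y\le(1-\varepsilon)^{-f}e^{-\varepsilon p|Y|}\le e^{-2L-2}$. Hence

$$\frac{1-\theta_Y}{\theta_Y}\le\delta,\qquad\text{where }\delta=\tfrac12e^{-2L}. \tag{6}$$

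*The target of an epoch.* The adversary plays $Q=\lfloor\tau/w\rfloor$ epochs of $w$ periods. It keeps a set $R$, initially drawn from $\mu_p$, and a set $Z$, initially empty. Both change only between epochs. It maintains the invariant that every member of $R\cap Z$ is faulty.

The *position* at the start of an epoch consists of the time, the reports so far, the state of the monitor, and $Z$. From this position, consider an imaginary *trial* of $w$ periods in which each hit is uniform on $S_t\setminus Z$, or on $S_t$ if that set is empty. The *outcome* of the trial consists of its reports and the final state of the monitor.

There are at most $2^{bw+1+M}=2^{(b+1)w}$ outcomes. The most likely one, with ties broken by a fixed rule, is the *target*. It depends only on the position, and it determines the active sets $S_t$ of the epoch. The adversary always produces the target, in one of two ways.

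*Case 1: some active set of the target has $|S_t\cap Z|\ge(1-\varepsilon)n$.* Take the first such set and let $Y=S_t\cap Z$. Then $R$ is poor on $Y$. Otherwise, by the invariant, $S_t$ would contain $f$ faulty processors, and by following the target the adversary could crash the system in period $t\le\tau$.

The adversary plays any hits that produce the target. It then refills $R$ on $Y$ and deletes $Y$ from $Z$, which preserves the invariant. We call this a *refill epoch*.

*Case 2: every active set of the target has $|S_t\setminus Z|>\varepsilon n$.* Before the hit of period $t$, let $\rho$ be the probability that the trial, continued from the present moment, produces the target. Initially $\rho\ge2^{-(b+1)w}$. For $s\in U=S_t\setminus Z$, let $v(s)$ be the value that $\rho$ would take after a hit on $s$. The mean of $v$ on $U$ is $\rho$, so the set

$$G=\{s\in U: v(s)\ge\rho/2\}$$

satisfies $\sum_{s\in G}v(s)\ge\rho|U|/2$. The adversary applies the first applicable rule below.

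1. If $|G|\le2^{-\lambda}|U|$, hit some $s$ with $v(s)\ge2^{\lambda-1}\rho$. One exists by the last inequality.
2. If $G$ contains a healthy member of $R$, hit it.
3. Otherwise the epoch is *blocked*. Finish it with hits that keep $\rho$ positive, and then add $G$ to $Z$.

In all cases $\rho$ stays positive, so it ends at 1 and the target is produced. Rule 3 preserves the invariant and adds more than $2^{-\lambda}\varepsilon n=n/H$ new elements to $Z$.

*Counting the hits.* Consider an epoch of Case 2 that is not blocked, and suppose that it uses rule 1 exactly $u$ times. Following the value of $\rho$ gives

$$1\ge2^{-(b+1)w}\,2^{-w}\,2^{\lambda u}.$$

Rule 2 is therefore used $w-u\ge\kappa w$ times.

Let $I$ and $J$ be the total numbers of blocked epochs and refill epochs, and let $R^*$ be the final value of $R$. A refill epoch removes at most $n$ elements from $Z$, and $|Z|\le N$. Hence

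$$I\le H(K+J). \tag{7}$$

The hits made under rule 2 are distinct members of $R^*$. Since $w\le2M$, every run satisfies

$$\kappa wQ\ \le\ |R^*|+w(I+J)\ \le\ |R^*|+LK+2LJ. \tag{8}$$

*Counting the runs.* The *record* of a run is the list of pairs $(t,\sigma_{t-1})$ for the periods $t$ in which an epoch becomes blocked. Within an epoch the reports agree with the target, so the set $G$ of period $t$ is determined by the starting position, $t$ and $\sigma_{t-1}$. By induction on the epochs, the record determines every position. In particular it determines $J$ and the sets $Y_1,\dots,Y_J$ on which $R$ is refilled.

Give a record with $i$ entries the weight $(n2^M)^{-i}$. The total weight of all records is at most $(1+1/n)^\tau\le e^K$. By (7) and $n\le2^M$, the number of records with a given value of $J$ is at most

$$e^K\,4^{MH(K+J)}\le e^{L(K+J)}. \tag{9}$$

Fix a record. Reserve an independent supply of coins for the $i$-th refill, for each $i$. Using the same initial set and the same coins as the adversary, perform refills on the fixed sets $Y_1,\dots,Y_J$ of this record. Whenever the actual run has this record, the two sequences of refills coincide, and each refill is applied to a poor set. So (3) and (6) give, for every set $X$,

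$$\Pr[\text{the run has this record and }R^*=X]\le\delta^J\mu_p(X). \tag{10}$$

Combining (8), (9) and (10), and using $\varepsilon\le1/2$, we obtain

$$(1+\varepsilon)^{\kappa wQ}\le E\Big[(1+\varepsilon)^{|R^*|}e^{L(K+J)}\Big]\le\sum_{j\ge0}e^{2L(K+j)}\,\delta^j\,(1+\varepsilon p)^N\le2e^{2LK+\varepsilon pN}.$$

Since $\ln(1+\varepsilon)\ge\varepsilon/(1+\varepsilon)$, it follows that $\kappa wQ\le(1+\varepsilon)pN+4LK/\varepsilon$. Finally $\tau<wQ+w$ and $w\le L$, which proves (5). ∎

*Proof of Theorem 6.1:* Let $\Lambda=\log(f/M)$. For the upper bound, apply Lemma 6.2 with $\lambda=\Lambda-\sqrt\Lambda$ and $\varepsilon=2^{-\sqrt\Lambda/3}$. Then $(b+2)/\lambda\to c$ and $2^\lambda M/\varepsilon^2=o(f)$.

For the lower bound, the batch schedule suffices if $c=0$. Let $c>0$ and fix $0<\eta<1$. Divide the seats into $\ell\le2f/\eta$ cells of at most $d=\lceil\eta/\alpha\rceil$ seats. Put $w=\lfloor M/(3\Lambda)\rfloor$. Then $w=o(f)$, and $w\to\infty$ because $\Lambda\le\log n$.

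The number of multisets of at most $w$ cells is $\binom{\ell+w}{w}\le(3ef/(\eta w))^w$. One of them can therefore be written in

$$B=\lceil w\log(3ef/(\eta w))\rceil=(1+o(1))\,w\Lambda$$

bits, and eventually two of them fit in the memory.

Use rounds of $u=\lceil(B+1)/b\rceil$ periods, so that $w/u\to c$. In each round the monitor stores the multiset of cells of the first $w$ hits, and transmits the multiset stored in the preceding round. At the end of the round the scheduler renews the transmitted cells.

During the $j$-th round after a complete renewal, at most $j(u-w)+2w$ seats are faulty. It is thus safe to renew all seats only once every $\lfloor(f-2w)/(u-w)\rfloor$ rounds. Such a cycle lasts $(1+o(1))f/(1-c)$ periods. It uses at most

$$n+(1+o(1))\frac{cf}{1-c}\,d\ \le\ (1+o(1))\,n\,\frac{1-c+c(\alpha+\eta)}{1-c}$$

new processors. Since $N/n\to\infty$, the survival time is at least $(1-o(1))\,\alpha N/(1-c+c(\alpha+\eta))$. Now let $\eta\to0$. ∎

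With no memory at all, a report describes only the current hit, for example by naming its circuit board. Under a divisibility condition, a report with $q$ possible values is then worth the same, per spare processor, as tolerating $q-1$ more faults. The upper bound uses a fractional form of the matching formulation in [3].

**Theorem 6.3** *Let $b$ be an integer, let $q=2^b$, and suppose that $f+q-1$ divides $n$. Then*

$$0\ \le\ T_{\rm det}(b,0)-\frac{f+q-1}{n}\,(N-n)\ \le\ f .$$

*Proof:* Let $m=n/(f+q-1)$. Form one group of $fm$ seats and $q-1$ groups of $m$ seats, and report the group of each hit. Renew a small group whenever it is hit, and the large group after every $f$ of its hits. At most $f$ seats are ever faulty, and the renewals that fall due in the first $t$ periods require at most $mt$ processors. This proves the left inequality.

Conversely, let a protocol with no memory guarantee survival for $\tau\ge1$ periods. The earlier reports determine $S_t$ and its partition into at most $q$ classes, one for each report. For $t=1,\dots,\tau$, we choose a class and distribute one unit of load over its members, keeping the total load of every processor at most $1/m$. Any choice of hits from the chosen classes produces the same reports.

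Before step $t$, the loads placed on $S_t$ form a fractional matching between the earlier periods and $S_t$. In a bipartite graph, the maximum size of a matching equals the maximum value of a fractional matching [10]. If the load of $S_t$ exceeded $f-1$, some choice of hits would therefore put $f$ faults in $S_t$, and the system could be crashed in period $t$.

So $S_t$ has unused capacity at least $n/m-(f-1)=q$, and one of its classes can take another unit. After step $\tau$, an unused capacity of at least $q-1$ remains. Hence $\tau\le N/m-(q-1)=(N-n)/m+f$. ∎

## 7 Future Research

Theorem 3.1 is sharp only when $f$ and $N/n$ are both large. When either is bounded and $N\ge2n$, Theorem 5.3 gives the order of magnitude but not the constant. We also do not know how closely pooled tests alone can approach $\beta$.

The bounds of Theorem 6.1 differ when $\alpha$ and $c$ are both positive constants. We expect the lower bound to be the true value. The proof of the upper bound relies on predicting the monitor, and it remains open whether secret coins help a monitor with little memory.

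Finally, [3] also proposes systems with several types of processors. In such a system the reports must be shared among the types, and the adversary decides which type to attack. It would be interesting to find the analogue of $\beta$ for that setting.

## 8 REFERENCES

[1] T.M. Cover and J.A. Thomas, *Elements of Information Theory*, second edition, Wiley (2006).

[2] P. Erdős and J. Spencer, *Probabilistic Methods in Combinatorics*, Academic Press (1974).

[3] M. Goemans, N. Lynch and I. Saias, "Upper and lower bounds on the number of faults a system can withstand without repairs", arXiv:math/9409220 (1994).

[4] N.J.A. Harvey and J. Vondrák, "An algorithmic proof of the Lovász local lemma via resampling oracles", *Proc. 56th FOCS* (2015).

[5] J. Hoffmann and C. Caramanis, "The cost of uncertainty in curing epidemics", arXiv:1711.00167 (2017).

[6] F.K. Hwang, "A method for detecting all defective members in a population by group testing", *J. Amer. Statist. Assoc.*, 67, 605–608 (1972).

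[7] S. Janson, T. Łuczak and A. Ruciński, *Random Graphs*, Wiley (2000), Chapter 2.

[8] R.M. Karp, U.V. Vazirani and V.V. Vazirani, "An optimal algorithm for on-line bipartite matching", *Proc. 22nd STOC*, 352–358 (1990).

[9] G. Koliander and G. Pichler, "Modelling the utility of group testing for public health surveillance", arXiv:2109.05378 (2021).

[10] L. Lovász and M.D. Plummer, *Matching Theory*, North-Holland (1986).

[11] R.A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma", *J. ACM*, 57(2) (2010).

[12] R. Raz and P. McKenzie, "Separation of the monotone NC hierarchy", *Combinatorica*, 19, 403–435 (1999).

[13] A.I. Saias, *Randomness versus Non-Determinism in Distributed Computing*, Ph.D. thesis, MIT, report MIT-LCS-TR-651 (1994).

[14] S.R. Srinivasavaradhan, P. Nikolopoulos, C. Fragouli and S. Diggavi, "Dynamic group testing to control and monitor disease progression in a population", arXiv:2106.10765 (2021).

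[15] S. Tatikonda and S. Mitter, "Control under communication constraints", *IEEE Trans. Automatic Control*, 49, 1056–1068 (2004).
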